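# Systematic inspection is optimal for estimating monotone linear functionals under interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of inspection times for estimating $Eg(X)$, with $g$ nondecreasing, when $X$ is interval censored and has an unknown continuous distribution function $F$. The budget bounds either the mean number of inspections or the mean number that precede $X$. Assuming $\int\sqrt{F(1-F)}\,dg<\infty$, we show that the information lower bound is minimized by a systematic design: equally spaced inspections on a suitable clock, with a uniformly distributed start. If $F$ and $g$ are continuous and strictly increasing, the optimal design is unique and its efficient influence function is explicit. No sequential design does better in the local asymptotic minimax sense. Nor can $k$ inspections be improved on by any other question with $k+1$ possible answers. For bounded $g$, a two-stage procedure attains the bound uniformly in $F$ and meets the budget asymptotically. Finally, for the mean of a density on $[0,1]$ that is bounded away from zero and infinity, the NPMLE attains the bound under the optimal design with $k$ inspections.

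*AMS subject classifications.* 62K05, 62N01, 62G05, 62G20.

*Key words and phrases.* Interval censoring, optimal design, information bounds, systematic sampling, quantization, nonparametric maximum likelihood.

## 1 Introduction

The asymptotic theory of interval censoring usually takes the distribution of the inspection times as given. In many studies the investigator chooses it, and pays for each inspection.

GROENEBOOM (1995) opens with such a problem, raised by Dietz. The extent of a skin tumour is explored by successive circular incisions, and their number has to be weighed against the precision of the resulting estimate. The same paper shows why this trade-off is hard to analyze. With only two inspections, the information bound for a functional as simple as the mean is given implicitly by a Fredholm integral equation. The design enters through the kernel of that equation.

We minimize the information bound over all designs, for linear functionals with a monotone gradient. Examples are the mean, restricted means, moments and Laplace transforms. Two kinds of budget are considered, each with a real parameter $k\ge1$.

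**Case A.** The mean number of inspections per subject is at most $k$. This allows interval censoring with exactly $k$ inspections, when $k$ is an integer, as well as mixed case censoring.

**Case B.** Inspections are made in increasing order and stop once the event is found. The mean number made before the event is at most $k$. In Dietz's problem this counts every incision except the final, clear one.

For parametric models the choice of inspection times is classical; see KULLDORFF (1961). For the nonparametric model we know of a solution only with one inspection. JEWELL, VAN DER LAAN AND SHIBOSKI (2006) find the optimal inspection density in that case; for the mean it is proportional to $\sqrt{F(1-F)}$. Their problem has an explicit information bound to start from. GESKUS AND GROENEBOOM (1999) prove efficiency of the nonparametric maximum likelihood estimator (NPMLE) for two inspection times with a given smooth joint density.

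A related literature concerns estimation from a few bits per observation. KIPNIS AND DUCHI (2022) obtain exact efficiencies for one bit in location families. LAU AND SCARLETT (2025, 2026) obtain rates for one-bit estimation of the mean in nonparametric classes. BARNES, HAN AND ÖZGÜR (2020) derive lower bounds from the Fisher information of quantized observations, as we also do.

Our main result, Theorem 3.1, is that in both cases the optimum is attained by a *systematic* design, provided that $F$ is continuous and the integrability condition (1) below holds. Such a design draws one uniform variable $U$ and inspects when a suitable clock shows $U,U+1,U+2,\dots$. If $F$ and the gradient are continuous and strictly increasing, no other design is optimal. With two inspections the optimal pair then lies on a curve, so no design with a joint density is optimal. For the mean on $[0,1]$ in Case A with integer $k$, the minimal bound is then the squared length of a geodesic.

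Section 4 shows that this bound also holds for sequential designs, and that for a bounded gradient it can be attained without knowing $F$. With $k=2^b-1$ in Case A, it is the exact efficiency bound for estimation from $b$ arbitrarily chosen bits per subject. We make no claim for gradients that are not monotone.

Several ingredients have a history. Systematic sampling with unequal probabilities is due to MADOW (1949), and HÁJEK (1959) proved its optimality in stationary superpopulation models with a convex correlation function. Here there is no stationarity, and the clock is part of the problem. In signal processing the random start is the subtractive dither of ROBERTS (1962); BEN-BASAT ET AL. (2024) optimize unbiased randomized quantizers numerically. Our duality argument follows the idea of ELFVING (1952). The positivity in Proposition 1 is a continuous form of the quadrangle inequality for scalar quantization; see WU (1991).

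## 2 The design problem

Let $X>0$ have a continuous distribution function $F$. Let $\kappa$ be a measure on $(0,\infty)$ that is finite on bounded sets. We want to estimate
$$K(F)=\int(1-F)\,d\kappa=Eg(X),\qquad g(x)=\kappa((0,x)),$$
and we assume that
$$\int\sqrt{F(1-F)}\,d\kappa<\infty. \tag{1}$$
By *the mean on $[0,1]$* we refer to the case where $F(1)=1$ and $\kappa$ is Lebesgue measure on $(0,1)$.

We record times on the scale $s=F(t)$. Let $\mu$ be the image of $\kappa$ under $F$, restricted to $(0,1)$, and write $\mu(\phi)=\int\phi\,d\mu$.

A *schedule* is a set $\pi\subset(0,1)$ with no accumulation point except possibly $1$. Its *cells* are the intervals $(s,t]$ between consecutive points of $\pi\cup\{0,1\}$. A *design* $\xi$ is the law of a random schedule, independent of $X$. We observe $\pi$ and the cell $\mathcal C$ containing $F(X)$.

The *intensity* of $\xi$ is the measure $\psi(A)=E\,\#(\pi\cap A)$. The design is *admissible* if its *cost* $\int c\,d\psi$ is at most $k$, where
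$$c(s)=1\ \text{ in Case A},\qquad c(s)=1-s\ \text{ in Case B}.$$

Let $\Phi$ be the set of Lipschitz functions on $[0,1]$ that vanish at $0$ and $1$. Write
$$\phi[s,t]=\frac{\phi(t)-\phi(s)}{t-s},$$
and write $\phi[\mathcal C]$ for this slope on the observed cell. For $\phi\in\Phi$, the submodel $F_\theta=F+\theta\phi(F)$ satisfies $K(F_\theta)=K(F)-\theta\mu(\phi)$. Its score at $\theta=0$ is $\phi[\mathcal C]$, and its Fisher information is
$$I_\xi(\phi)=E\,I_\pi(\phi),\qquad I_\pi(\phi)=\sum_{\text{cells }(s,t]}(t-s)\,\phi[s,t]^2 .$$
We use the same notation for continuous $\phi$, and denote the associated bilinear form by $I_\xi(\phi,\chi)$. The information lower bound is
$$V(\xi)=\sup_{\phi\in\Phi}\{2\mu(\phi)-I_\xi(\phi)\}=\sup_{\phi\in\Phi}\frac{\mu(\phi)^2}{I_\xi(\phi)}, \tag{2}$$
with $0/0=0$. Bounded scores are dense in $L_2^0(F)$, so a finite $V(\xi)$ is the squared norm of the canonical gradient. Taking extrema over admissible designs, we put
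$$V_k=V_k(F)=\inf_\xi V(\xi),\qquad J(\phi)=\sup_\xi I_\xi(\phi).$$
An admissible design with $V(\xi)=V_k$ is called *optimal*. From (2),
$$V_k\ge \mu(\phi)^2/J(\phi)\ge 2\mu(\phi)-J(\phi),\qquad\phi\in\Phi. \tag{3}$$

**Definition 2.1.** A *clock* is a nondecreasing function $\tau:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and satisfies
$$\tau=1\text{ on }(k,\infty)\ \text{ in Case A},\qquad \int_0^\infty(1-\tau(v))\,dv\le k\ \text{ in Case B}.$$
The *systematic design* with clock $\tau$ uses the schedule $\{\tau(U+j):j\in\mathbb Z\}\cap(0,1)$, where $U$ is uniform on $(0,1)$.

Systematic designs are admissible, and we denote them by their clocks. In both cases $1-\tau(v)\le k/v$ for $v>0$. Moreover,
$$I_\tau(\phi)=\int_{-1}^\infty\{\tau(v+1)-\tau(v)\}\,\phi[\tau(v),\tau(v+1)]^2\,dv, \tag{4}$$
where empty cells contribute zero.

An admissible design with intensity $\psi$ determines the clock
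$$\tau_\psi(v)=\inf\{s\in(0,1):\psi((0,s])\ge v\},\qquad v>0,$$
with $\inf\emptyset=1$. By Markov's inequality,
$$P\{\pi\cap(x,y)\ne\emptyset\}\le\min\{1,\psi((x,y))\}. \tag{5}$$
The systematic design $\tau_\psi$ attains the right-hand side for all $x<y$, because $\tau_\psi^{-1}((x,y))$ is an interval of length $\psi((x,y))$.

## 3 Optimal designs

### 3.1 Properties of the information

We first express the information in terms of the hitting probabilities in (5). Piecewise linear functions are understood to have finitely many pieces.

**Proposition 1** *Let $\phi$ be continuous on $[0,1]$, zero at both ends, and either concave or piecewise linear. Put*
$$\gamma_\phi(x,y)=\frac{2\,\{\phi'(x)-\phi[x,y]\}\,\{\phi[x,y]-\phi'(y)\}}{y-x}.$$
*Then*
$$I_\xi(\phi)=\iint_{0<x<y<1}P\{\pi\cap(x,y)\neq\emptyset\}\,\gamma_\phi(x,y)\,dx\,dy. \tag{6}$$
*If $\phi$ is concave, then $\gamma_\phi\ge0$, and hence $I_\xi(\phi)\le I_{\tau_\psi}(\phi)$ for admissible $\xi$.*

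**Proof:** For concave $\phi$ the sign of $\gamma_\phi$ is clear. For piecewise linear $\phi$, the function $\gamma_\phi$ is $O(1/(y-x))$ and vanishes unless $(x,y)$ contains a node, so it is integrable.

For $0<s<t<1$, let $D(s,t)=\int_s^t(\phi')^2-(t-s)\phi[s,t]^2$. Differentiation gives, almost everywhere,
$$\frac{\partial}{\partial y}D(s,y)=\{\phi[s,y]-\phi'(y)\}^2,\qquad -\frac{\partial}{\partial x}\{\phi[x,y]-\phi'(y)\}^2=\gamma_\phi(x,y).$$
Hence $D(s,t)=\iint_{s<x<y<t}\gamma_\phi$.

Take $0<p<q<1$, and let $p=s_0<\dots<s_r=q$ list $p$, $q$ and the points of $\pi$ between them. Subtracting $\sum_iD(s_{i-1},s_i)$ from $D(p,q)$, we get
$$\iint_{p<x<y<q}1\{\pi\cap(x,y)\ne\emptyset\}\,\gamma_\phi=\sum_{i=1}^r(s_i-s_{i-1})\phi[s_{i-1},s_i]^2-(q-p)\phi[p,q]^2 .$$
Let $p\downarrow0$ and $q\uparrow1$, with $q$ running through $\pi$ if $\pi$ is infinite. The right-hand side tends to $I_\pi(\phi)$. Taking expectations gives (6), and (5) gives the last assertion. □

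Thus a systematic design is best against monotone scores. But (2) is a supremum over all scores, and for a general design the least favourable one need not be monotone. The next proposition will force it to be monotone at the optimum.

**Proposition 2** *Let $\phi$ be continuous on $[0,1]$.*

*(i) Let $r<s<t$ be consecutive points of $\pi\cup\{0,1\}$, with $\phi[r,s]>\phi[s,t]$ and $I_\pi(\phi)<\infty$. Replace $s$ by a nondegenerate random point $S\in[r,t]$ with $ES=s$ and $E\phi(S)\ge\phi(s)$. Then the expected information strictly increases, and the expected cost does not increase.*

*(ii) If $\phi$ is piecewise linear with nodes in a finite set $\mathcal S\subset(0,1)$, then $J(\phi)$ is attained by a design whose schedules are subsets of $\mathcal S$.*

*(iii) For $0\le s<t\le1$ we have $\{\phi(t)-\phi(s)\}^2\le2J(\phi)(t-s)$.*

**Proof:** For every number $\alpha$,
$$(y-x)\phi[x,y]^2=2\alpha\{\phi(y)-\phi(x)\}-\alpha^2(y-x)+(y-x)\{\phi[x,y]-\alpha\}^2. \tag{7}$$
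Since $c$ is affine and nonnegative, a mean-preserving displacement does not increase the cost. This remains true when points merge, or are deleted on reaching $0$ or $1$.

(i) Put $\alpha=\phi[r,s]$ and $\beta=\phi[s,t]$. By (7), the expected gain in information is
$$2(\alpha-\beta)\{E\phi(S)-\phi(s)\}+E\big[(S-r)\{\phi[r,S]-\alpha\}^2+(t-S)\{\phi[S,t]-\beta\}^2\big].$$
Both terms are nonnegative. If the second vanishes, then $\phi(S)-\phi(s)$ equals $\alpha(S-s)$ when $S>s$ and $\beta(S-s)$ when $S<s$. In that case $E\phi(S)-\phi(s)=(\alpha-\beta)E(S-s)_+>0$, so the first term is positive.

(ii) Round each $s$ to one of its two neighbours in $\mathcal S\cup\{0,1\}$, preserving the mean and using the same uniform variable for all $s$. Points of $\mathcal S\cup\{0,1\}$ stay fixed. The rounding map $R$ is nondecreasing, with $ER(s)=s$ and $E\phi(R(s))=\phi(s)$. For a cell $(s,t]$, apply (7) to $(R(s),R(t)]$ with $\alpha=\phi[s,t]$. This shows that its expected contribution to the information does not decrease. Finally, the admissible designs on subsets of $\mathcal S$ form a compact polytope.

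(iii) Use the schedule $\{s,t\}\cap(0,1)$ with probability $1/2$, and the empty schedule otherwise. □

### 3.2 Characterization of the optimal design

**Theorem 3.1** *Let $F$ be continuous and assume (1). In Cases A and B the following hold.*

*(i) There is a systematic optimal design, and*
$$V_k=\sup\big\{\mu(\phi)^2/J(\phi):\ \phi\in\Phi\text{ concave and piecewise linear}\big\}<\infty. \tag{8}$$

*(ii) Suppose that $\mu$ has no atoms and charges every open subinterval of $(0,1)$. Then there is only one optimal design. It uses the whole budget, and its intensity $\psi$ is equivalent to $\mu$. Its efficient influence function is $Z-E(Z\mid\pi)$, where*
$$Z=\sum_{s\in\pi}w(s)\,1\{F(X)>s\},\qquad w=\frac{d\mu}{d\psi}.$$

The condition in (ii) holds if $F$ and $g$ are continuous and strictly increasing on $\{0<F<1\}$.

**Proof:** The proof has three steps.

**I. Finite support.** Let $\mu\neq0$ have finite support $\mathcal S$. Let $\Phi_{\mathcal S}$ consist of the piecewise linear members of $\Phi$ with nodes in $\mathcal S$. By Proposition 2(ii), the restriction of $J$ to $\Phi_{\mathcal S}$ is a maximum of finitely many nonnegative quadratic forms. By Proposition 2(iii) it is coercive. So $2\mu(\phi)-J(\phi)$ has a maximizer $\phi^*$ in $\Phi_{\mathcal S}$.

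At $\phi^*$, the linear form $2\mu$ is a convex combination of the gradients of the active quadratic forms. Mixing the corresponding designs, we get an admissible design $\xi$ on subsets of $\mathcal S$ with
$$I_\xi(\phi^*)=J(\phi^*),\qquad I_\xi(\phi^*,\chi)=\mu(\chi)\quad\text{for all }\chi\in\Phi. \tag{9}$$
The second equation extends from $\Phi_{\mathcal S}$ to $\Phi$ because it involves only the values of $\chi$ on $\mathcal S$. By (2), (3) and (9),
$$V(\xi)=V_k=\mu(\phi^*)=J(\phi^*).$$

For $s\in\pi$ with neighbours $r<t$ in $\pi\cup\{0,1\}$, put $d_\pi(s)=\phi^*[r,s]-\phi^*[s,t]$. Summation by parts in (9) gives
$$\mu(A)=E\sum_{s\in\pi\cap A}d_\pi(s). \tag{10}$$
Fix $s\in\mathcal S$. By (10), some schedule of positive probability contains $s$ and has $d_\pi(s)>0$. Let $S$ have mean $s$ and take as its values the two neighbours of $s$ in $\mathcal S\cup\{0,1\}$. Since $I_\xi(\phi^*)$ is maximal, Proposition 2(i) forces $E\phi^*(S)<\phi^*(s)$. So the slope of $\phi^*$ strictly decreases at every point of $\mathcal S$.

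Consequently $\phi^*$ is concave, and $\gamma_{\phi^*}(x,y)>0$ whenever $(x,y)$ meets $\mathcal S$. By (5), (6) and the maximality of $I_\xi(\phi^*)$, the designs $\xi$ and $\tau_\psi$ have the same hitting probability for almost all such intervals. For the other intervals both probabilities are zero. Applying (6) again, we get $I_\xi=I_{\tau_\psi}$ on $\Phi_{\mathcal S}$, and hence on $\Phi$. Thus $\tau_\psi$ is optimal and satisfies (9) and (10).

**II. General $\mu$.** The case $\mu=0$ is trivial. Define
$$\|\nu\|=\sup\big\{|\nu(\phi)|:\ \phi(0)=\phi(1)=0,\ |\phi(t)-\phi(s)|\le|t-s|^{1/2}\big\}.$$
By (1), $\|\mu\|<\infty$. Removing small neighbourhoods of $0$ and $1$ and discretizing the rest, we obtain finitely supported measures $\mu_\ell\ne0$ with $\|\mu_\ell-\mu\|\to0$.

Step I supplies clocks $\tau_\ell$ and concave piecewise linear functions $\phi_\ell$, with optimal values $a_\ell=\mu_\ell(\phi_\ell)=J(\phi_\ell)$. Proposition 2(iii) gives $a_\ell\le\|\mu_\ell\|\sqrt{2a_\ell}$. So the $a_\ell$ are bounded, and the $\phi_\ell$ are uniformly Hölder of order $1/2$. By the theorems of Arzelà–Ascoli and Helly, we may assume that $a_\ell\to a$, that $\phi_\ell\to\phi^*$ uniformly, and that $\tau_\ell\to\tau$ pointwise. The limit $\tau$ is a clock, by Fatou's lemma in Case B.

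Since $\mu(\phi_\ell)\to a$, (3) shows that the supremum in (8) lies between $a$ and $V_k$. For the converse, let $\chi\in\Phi$ have Lipschitz constant $L$. The integrand of (4) is a bounded continuous function of $(\tau(v),\tau(v+1))$. For every clock, its integral over $(N,\infty)$ is at most $L^2k/N$. Hence
$$2\mu(\chi)-I_\tau(\chi)=\lim_\ell\{2\mu_\ell(\chi)-I_{\tau_\ell}(\chi)\}\le a .$$
So $V(\tau)=V_k=a$, which proves (i).

The function $\phi^*$ is concave. Dominated convergence gives $\mu(\phi^*)=V_k$, and Fatou's lemma gives $J(\phi^*)\le V_k$.

**III. Uniqueness.** Let $\xi$ be any optimal design. The functions $(\phi^*-\epsilon)_+$ belong to $\Phi$, and their increments are dominated in absolute value by those of $\phi^*$. Apply (2) to $(\phi^*-\epsilon)_++\lambda\chi$ and let $\epsilon\downarrow0$. We get
$$2\mu(\phi^*+\lambda\chi)-I_\xi(\phi^*+\lambda\chi)\le V_k,\qquad\lambda\in\mathbb R,\ \chi\in\Phi.$$
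At $\lambda=0$ the left-hand side is at least $V_k$. Therefore (9) holds, with $J(\phi^*)=V_k$. Taking $\chi$ with compact support in $(0,1)$ gives (10), with $d_\pi\ge0$.

Suppose that $\phi^*$ is affine on an open interval $A$. Since $\mu(A)>0$, with positive probability there is a point $s\in\pi\cap A$ with $d_\pi(s)>0$. Move the first such point to $s\pm\eta$ with equal probabilities, where $\eta$ is half its distance to the nearest neighbour or endpoint of $A$. Proposition 2(i) then contradicts $I_\xi(\phi^*)=J(\phi^*)$.

So $\phi^*$ is strictly concave, and $d_\pi(s)>0$ for every $s\in\pi$. By (10), $\psi$ is equivalent to $\mu$. In particular $\Psi(s)=\psi((0,s])$ is continuous and strictly increasing. The budget is exhausted, since otherwise adding the point $1/2$ with a small probability would increase $I_\xi(\phi^*)$.

Now $\gamma_{\phi^*}>0$ almost everywhere. By Proposition 1, equality holds in (5) for almost all $x<y$, and by continuity for all $x<y$. Consider the point process $\Psi(\pi)$ on $(0,\Psi(1-))$, whose intensity is Lebesgue measure. For a subinterval of length at most $1$, the mean number of points equals the hitting probability, so it almost surely contains at most one point. A subinterval of length greater than $1$ almost surely contains a point. Applying this to all intervals with rational endpoints, we see that $\Psi(\pi)$ is the restriction of a translate of $\mathbb Z$. Its intensity identifies its law as that of a uniform translate. Hence $\xi=\tau_\psi$.

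Each $s$ belongs to exactly one of the schedules $\Psi^{-1}(u+\mathbb Z)$, $0\le u<1$. So $d_\pi(s)$ is a positive function $w(s)$ of $s$ alone, and (10) reads $d\mu=w\,d\psi$.

If $\xi_1$ and $\xi_2$ are optimal, so is their equal mixture, because $V$ is convex. Both are concentrated on the family of schedules of this mixture. They therefore share the same $w$, and $w\,d\psi_1=d\mu=w\,d\psi_2$. Thus $\psi_1=\psi_2$ and $\xi_1=\xi_2$.

Finally, by (9), $-\phi^*[\mathcal C]$ is a gradient with variance $V_k$, so it is the canonical gradient. As a function of $F(X)$ it jumps by $w(s)$ at each $s\in\pi$, and its mean given $\pi$ is zero. It therefore equals $Z-E(Z\mid\pi)$. □

**Remark 3.1.** The second equation in (9) is the weak form of the integral equation (19) of GROENEBOOM (1995). Under the conditions of (ii), it splits at the optimum into a separate equation for each schedule.

The bound $V_k$ depends on $F$ and $\kappa$ only through $\mu$. By (8) and Proposition 2(iii),
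$$\big|V_k(\mu)^{1/2}-V_k(\nu)^{1/2}\big|\le\sqrt2\,\|\mu-\nu\|. \tag{11}$$

For the mean, the optimum has a geometric description. Call an absolutely continuous curve $t:[0,1]\to[0,1]^k$ a *sweep* if
$$t_1(0)=0,\qquad t_j(1)=t_{j+1}(0)\ \ (j<k),\qquad t_k(1)=1.$$

**Corollary 3.1** *Consider the mean on $[0,1]$ in Case A, with $k$ an integer and $F$ continuous and strictly increasing on $[0,1]$. Then*
$$\sqrt{V_k}=\min_{\text{sweeps}}\int_0^1\Big[\sum_{i,j=1}^k\big\{F(t_i\wedge t_j)-F(t_i)F(t_j)\big\}\,t_i'\,t_j'\Big]^{1/2}du. \tag{12}$$
*The optimal design inspects at $t_1(U),\dots,t_k(U)$, for a minimizing sweep with strictly increasing coordinates. In particular, for $k\ge2$, no design in which the $k$ times have a joint density is optimal.*

**Proof:** For a fixed schedule and $s\in\pi\cup\{0,1\}$,
$$\phi(s)=\operatorname{cov}\big(1\{F(X)>s\},\,-\phi[\mathcal C]\big). \tag{13}$$
The integrand of (12) is the standard deviation of $\sum_jt_j'1\{X>t_j\}$. By (13) and the Cauchy–Schwarz inequality, it is at least $J(\phi^*)^{-1/2}\sum_jt_j'\phi^*(F(t_j))$. Along any sweep this integrates to $J(\phi^*)^{-1/2}\mu(\phi^*)=\sqrt{V_k}$.

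Conversely, let $\tau=\Psi^{-1}$ be the optimal clock, and put $T=F^{-1}\circ\tau$ on $[0,k]$. Then
$$T(v)=\mu((0,\tau(v)))=\int_0^vw(\tau(v'))\,dv'.$$
So $t_j(u)=T(u+j-1)$ is a sweep. Its squared length is at most $E\operatorname{var}(Z\mid\pi)=V_k$. □

For $k=1$, (12) reduces to the known value $\int\sqrt{F(1-F)}\,dt$.

### 3.3 Many inspections

We now compare $V_k$ with the variance that is attainable without censoring.

**Theorem 3.2** *Consider the mean on $[0,1]$, and let $F$ have a continuous positive density $f$ on $[0,1]$. In Cases A and B, as $k\to\infty$,*
$$V_k=\operatorname{var}X+\frac{1+o(1)}{12k^2}\Big(\int_0^1f(t)^{1/3}c(F(t))^{2/3}\,dt\Big)^3 .$$

In Case A the second term is the distortion of the best quantizer for known $F$, found by PANTER AND DITE (1951). The proof uses their high resolution calculation.

**Proof:** Taking $\phi'=EX-F^{-1}$ in (2) gives
$$V(\xi)\ge\operatorname{var}X+E\operatorname{var}(X\mid\pi,\mathcal C). \tag{14}$$
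Divide the time interval into $r$ equal blocks. Let $f_i$ and $c_i$ be the minima of $f$ and $c(F)$ on block $i$, and let $n_i-1$ be the mean number of inspections in its interior. Discard blocks with $c_i=0$.

Adding the block endpoints to the schedule can only decrease the last term of (14). By Jensen's inequality this term is therefore at least $\sum_if_i/(12r^3n_i^2)$. Since $\sum_ic_in_i\le k+r$, Hölder's inequality bounds it below by
$$\frac1{12(k+r)^2}\Big(\frac1r\sum_if_i^{1/3}c_i^{2/3}\Big)^3.$$
Letting $k\to\infty$ and then $r\to\infty$ proves the lower bound.

For the upper bound, let $\rho$ be a smooth positive density on $[0,1]$. Let $Q$ be its quantile function, extended smoothly beyond $[0,1]$, and put $\lambda=k/\int c(F)\rho$. Inspect at the times $Q((U+j)/\lambda)$ with $0<U+j<\lambda$. This design $\xi$ is admissible. Let $N$ be the number of these times before $X$, and put
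$$Z=\lambda^{-1}\sum_{0\le j<N}Q'((U+j)/\lambda).$$
Then $E(Z\mid X)=X$. By (13), $\mu(\phi)=-E[\{Z-E(Z\mid U)\}\phi[\mathcal C]]$, so $V(\xi)\le E\operatorname{var}(Z\mid U)$.

The variable $W=U+N-\frac12-\lambda Q^{-1}(X)$ is uniform on $(-\frac12,\frac12)$ and independent of $X$. By the midpoint rule,
$$\tilde Z:=Z+Q\big((U-\tfrac12)/\lambda\big)=X+\frac{W}{\lambda\rho(X)}+O(\lambda^{-2}).$$
Since $E(\tilde Z\mid X)-X$ is constant,
$$V_k\le\operatorname{var}\tilde Z=\operatorname{var}X+\frac{1+o(1)}{12k^2}\Big(\int c(F)\rho\Big)^2\int\frac f{\rho^2}.$$
Let $\rho$ approximate a multiple of $\{f/(c(F)+\eta)\}^{1/3}$ uniformly, and then let $\eta\downarrow0$. □

**Remark 3.2.** Let $F$ be uniform. Inspection at $(U+j)/k$, $0\le j<k$, has information bound at most $\frac1{12}+\frac1{12k^2}$. By (14), $k$ independent uniform times have bound at least $\frac1{12}+\frac1{2(k+2)(k+3)}$. Their excess over $\operatorname{var}X$ is thus asymptotically at least six times as large.

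## 4 Estimation of the functional

### 4.1 Information lower bounds

Let $X_1,\dots,X_n$ be independent and identically distributed. In a *sequential design*, the schedule for subject $i$ may depend on the earlier observations and on independent random numbers. Let $\mathcal N_n(b)$ be the set of distribution functions $G$ with $G\ll F$ and $|dG/dF-1|\le b/\sqrt n$.

**Theorem 4.1** *Let $F$ be continuous and assume (1). In Case A or B, consider sequential designs whose mean cost per subject is at most $k+o(1)$, uniformly over $\mathcal N_n(b)$ for each $b$. Then all estimators $\hat K_n$ satisfy*
$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{G\in\mathcal N_n(b)}nE_G\{\hat K_n-K(G)\}^2\ge V_k(F). \tag{15}$$
*For integer $k$, the bound of Case A remains valid if each subject is instead asked an arbitrary question with $k+1$ possible answers. The questions may be randomized and chosen sequentially.*

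**Proof:** Take a nonzero concave piecewise linear $\phi\in\Phi$ with $|\phi'|\le1$. Consider $F_\theta=F+\theta\phi(F)$ for $|\theta|\le b/\sqrt n$. The likelihood ratio is $\prod_i(1+\theta\phi[\mathcal C_i])$, and the individual scores are martingale differences. So the total Fisher information is at most $nI_{\xi_\theta}(\phi)/(1-|\theta|)$, where $\xi_\theta$ is the average of the laws of the $n$ schedules under $F_\theta$.

Since $1-F_\theta\ge(1-|\theta|)(1-F)$, the cost of $\xi_\theta$ at $F$ is at most $k+o(1)$. Replacing its schedule by the empty one with probability $o(1)$ makes it admissible. Hence the total information is at most $n\{J(\phi)+o(1)\}$, uniformly in $\theta$.

The van Trees inequality (GILL AND LEVIT (1995)) bounds the Bayes quadratic risk for $\theta$ from below by the reciprocal of the mean Fisher information plus the information of the prior. Take a squared cosine prior on $[-b/\sqrt n,b/\sqrt n]$, whose information is less than $10n/b^2$. The lower limit in (15) is then at least $\mu(\phi)^2/\{J(\phi)+10/b^2\}$. Now (15) follows from (8).

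For a general question with answer $A\in\{0,\dots,k\}$, put $a=\phi'(F(X))$ and $\alpha_j=E_F(a\mid A=j)$. The likelihood factor is $1+\theta\alpha_A$, and
$$E_F\alpha_A^2=E_Fa^2-E_F(a-\alpha_A)^2\le E_Fa^2-E_F\min_j(a-\alpha_j)^2 .$$
Since $\phi'$ is monotone, assigning $s$ to the $\alpha_j$ nearest to $\phi'(s)$, with ties going to the smaller value, divides $(0,1)$ into at most $k+1$ intervals. For the corresponding schedule $\pi$, the right-hand side is at most $I_\pi(\phi)\le J(\phi)$. The rest of the argument is unchanged. □

**Remark 4.1.** In Case A, condition (1) is necessary for estimation at rate $\sqrt n$. Suppose that $K(F)<\infty$ but (1) fails. Piecewise linear interpolants $\phi$ of $\sqrt{s(1-s)}$ satisfy $\{\phi(t)-\phi(s)\}^2\le|t-s|$, so $J(\phi)\le k+1$. But $\mu(\phi)$ is unbounded over these interpolants. The proof then shows that the left-hand side of (15) is infinite.

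### 4.2 A two-stage procedure

The optimal clock depends on $F$. A negligible fraction of the subjects is enough to remove this dependence.

**Theorem 4.2** *Let $\kappa$ be finite. In Cases A and B there are two-stage designs and unbiased estimators $\hat K_n$, neither depending on $F$, such that*
$$\limsup_{n\to\infty}\ \sup_{F\text{ continuous}}\big[nE_F\{\hat K_n-K(F)\}^2-V_k(F)\big]\le0 .$$
*In Case A the budget is respected, and no subject has more than $\lceil k\rceil$ inspections. In Case B the mean cost per subject is at most $k+o(1)$, uniformly in $F$.*

**Proof:** Normalize $\kappa$ to have mass one, and let $q$ be its quantile function. Fix $\epsilon\in(0,1)$ and an integer $m$. For each subject draw an independent uniform variable $W$ on $(0,1)$, and put
$$T_i=q\big((i-1+W)/m\big)\quad(1\le i\le m),\qquad Y=\#\{i:T_i<X\}.$$
Then $K(F)=EY/m$, and an inspection at $T_i$ reveals whether $Y<i$. Write $p_i=P\{Y<i\}$ for $0\le i\le m+1$.

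Inspect each of the first $\lceil\sqrt n\rceil$ subjects once, cycling through the indices $i=1,\dots,m$. The observed frequencies $\hat p_i$ are consistent, uniformly in $F$. Set $s_0=0$, $s_{m+1}=1$ and
$$s_i=(1-\epsilon)\max_{j\le i}\hat p_j+\frac{\epsilon i}{m+1},\qquad\hat\mu=\frac1m\sum_{i=1}^m\delta_{s_i}.$$
Step I of the proof of Theorem 3.1, applied to $\hat\mu$, is a finite dimensional convex problem. It gives a systematic design and a function $\hat\phi$ satisfying (9) and (10).

For each remaining subject, draw $\pi$ from this design and use the times $T_i$ with $s_i\in\pi$. This identifies the cell $\mathcal C$ of $\pi$ that contains $(s_Y,s_{Y+1}]$. Let $\hat K_n$ be the average, over these subjects, of
$$B=\frac1m\sum_{i=1}^m(1-s_i)-\hat\phi[\mathcal C].$$

Condition on the first stage. By (10), $E(B\mid Y=i)$ increases by $1/m$ when $i$ increases by one. If $Y$ had the probabilities $s_{i+1}-s_i$, then $B$ and $Y/m$ would have the same mean. Hence $E(B\mid Y)=Y/m$, and $\hat K_n$ is unbiased.

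Put $\Lambda=\max_{0\le i\le m}(p_{i+1}-p_i)/(s_{i+1}-s_i)$. Comparing the two laws of $Y$ gives
$$\operatorname{var}B\le E\hat\phi[\mathcal C]^2\le\Lambda\,V_k(\hat\mu).$$
It also shows that the cost in Case B is at most $\Lambda k$. We always have $\Lambda\le(m+1)/\epsilon$, and $\Lambda\le(1-\epsilon)^{-1}+o_p(1)$ uniformly in $F$.

By the monotonicity of $F\circ q$ and Jensen's inequality,
$$\|\hat\mu-\mu\|\le\int_0^1\big|F(q(y))-s_{\lceil my\rceil}\big|^{1/2}dy\le\Big(\frac1m+\epsilon+\max_i|\hat p_i-p_i|\Big)^{1/2}.$$
Now apply (11), which also gives $V_k\le1$ for measures of mass at most one. The upper limit in the theorem is then bounded by a quantity that tends to zero as $\epsilon\to0$ and $m\to\infty$. The same holds for the excess cost in Case B. Letting $\epsilon=\epsilon_n\to0$ and $m=m_n\to\infty$ sufficiently slowly completes the proof. □

### 4.3 Asymptotic efficiency of the NPMLE

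The efficiency theorems for two inspections cited in the introduction require a joint density, so they do not cover the optimal design. We use instead the concavity of $\phi^*$, together with the device of composing the least favourable direction with the NPMLE, as in HUANG AND WELLNER (1995). The proof views a systematic design as a uniform deconvolution model; for the connection between these models see GROENEBOOM AND JONGBLOED (2025).

We need three standard facts.

- **(E1)** The monotone functions bounded by one have bracketing entropy $O(1/\eta)$ in $L_2$ of any finite measure (VAN DER VAART AND WELLNER (1996), Theorem 2.7.5).
- **(E2)** Let $p$ be the true density. If the functions $\sqrt{(p_G+p)/2}$, with $p_G$ ranging over the model, have $L_2$ bracketing entropy $O(1/\eta)$, then the MLE has Hellinger error $O_p(n^{-1/3})$ (VAN DE GEER (2000), Theorem 7.4).
- **(E3)** For a uniformly bounded class with $L_2(P)$ bracketing entropy $O(1/\eta)$, the supremum of $|\mathbb P_n-P|$ over members of norm $O(n^{-1/3})$ is $O_p(n^{-2/3})$ (VAN DER VAART AND WELLNER (1996), Lemma 3.4.2).

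**Theorem 4.3** *Consider the mean on $[0,1]$ in Case A, with $k$ an integer. Let $F$ have a density bounded away from zero and infinity on $[0,1]$, and draw the schedules independently from the design that is optimal at $F$. Let $\hat F_n$ be any measurable maximizer of the likelihood over distributions on $(0,1]$. Then*
$$\sqrt n\,\{K(\hat F_n)-K(F)\}\xrightarrow{\mathcal D}N(0,V_k(F)).$$

**Proof:** Write $\hat G=\hat F_n\circ F^{-1}$. The measure $d\mu=w\,d\psi$ has a Lebesgue density bounded away from zero and infinity. Constants $C$ may depend on $F$ and $k$.

**I. The Hellinger rate.** By Theorem 3.1, the optimal clock $\tau$ is a homeomorphism from $[0,k]$ onto $[0,1]$. An observation is equivalent to the number $v\in(-1,k)$ for which $\mathcal C=(\tau(v),\tau(v+1)]$. If $F(X)$ has distribution function $G$, then $v$ has density
$$p_G(v)=G(\tau(v+1))-G(\tau(v)).$$
Let $p$ be the true density, $P$ its law, and $\hat p=p_{\hat G}$. By continuity, $p$ is bounded away from zero on $[0,k-1]$.

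The function $\sqrt{(p_G+p)/2}$ is monotone on $(-1,0)$ and on $(k-1,k)$. On $[0,k-1]$ it depends in a monotone Lipschitz way on the two monotone terms of $p_G$. By (E1) and (E2),
$$h^2:=\int(\sqrt{\hat p}-\sqrt p)^2\,dv=O_p(n^{-2/3}).$$

Put $\Delta=\hat G\circ\tau-\tau$ and $e(v)=|\Delta(v)|+|\Delta(v+1)|$. On the two outer intervals $e=|\hat p-p|$. On $[0,k-1]$ we use $\Delta(v)=\sum_{j\ge1}(\hat p-p)(v-j)$ and the lower bound on $p$. Together these give
$$\int\frac{e^2}{\hat p+p}\,dv\le Ch^2. \tag{16}$$

**II. The weights near the boundary.** For $s=\tau(u)$ with $0<u\le\frac12$, we have $w(s)=\phi^*(s)/s-\phi^*[s,\tau(u+1)]$. The last slope is bounded. By strict concavity,
$$w(s)\ge\phi^*[0,\tau(\tfrac12)]-\phi^*[0,\tau(1)]>0.$$
With Proposition 2(iii), this yields
$$1+\phi^*(s)/s\le Cw(s),\qquad w(s)\le Cs^{-1/2}. \tag{17}$$
In particular $\psi((0,s))\le Cs$. The corresponding bounds hold near $1$.

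Let $\sigma^*(v)=\phi^*[\tau(v),\tau(v+1)]$, so that $P\sigma^*=0$ and $P(\sigma^*)^2=V_k$. By (17), $\sigma^*$ is Lebesgue integrable. Since $w(\tau(v))=\sigma^*(v-1)-\sigma^*(v)$,
$$K(F)-K(\hat F_n)=\int_0^k\Delta(v)\,w(\tau(v))\,dv=\int\sigma^*(\hat p-p)\,dv. \tag{18}$$

**III. The score equation.** Let $\epsilon=n^{-3/10}$. Obtain $\phi_n$ from $\phi^*$ by replacing it with its chords on $[0,\epsilon]$ and $[1-\epsilon,1]$. Then $\phi_n$ is concave, with Lipschitz constant $L\le C\epsilon^{-1/2}$. Put
$$\sigma_n(v)=\phi_n[\tau(v),\tau(v+1)],\qquad\hat\sigma(v)=\phi_n[\hat G(\tau(v)),\hat G(\tau(v+1))].$$
Here $\phi_n[s,s]$ denotes the right derivative, or the left derivative if $s=1$. By concavity, both functions are nonincreasing in $v$ and bounded in absolute value by $L$.

Differentiating the log likelihood along $\hat G+\theta\phi_n(\hat G)$ gives $\mathbb P_n\hat\sigma=0$. Also $\int\hat\sigma\hat p=0$. So $\int\hat\sigma(\hat p-p)=(\mathbb P_n-P)\hat\sigma$, and (18) becomes
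$$K(F)-K(\hat F_n)=(\mathbb P_n-P)\sigma_n+R_1+R_2+R_3,$$
where
$$R_1=(\mathbb P_n-P)(\hat\sigma-\sigma_n),\quad R_2=\int(\sigma_n-\hat\sigma)(\hat p-p),\quad R_3=\int(\sigma^*-\sigma_n)(\hat p-p).$$
We have $|\sigma^*-\sigma_n|\le|\sigma^*|$ on the outer intervals, and $|\sigma^*-\sigma_n|\le C\sqrt\epsilon$ on $[0,k-1]$. By dominated convergence, $\sigma_n\to\sigma^*$ in $L_2(P)$. The leading term, multiplied by $\sqrt n$, therefore has the asserted normal limit.

**IV. The remainders.** We have $|\hat\sigma\hat p-\sigma_np|\le Le$ and $|\hat p-p|\le e$. The identity
$$(\hat\sigma-\sigma_n)(\hat p+p)=2(\hat\sigma\hat p-\sigma_np)-(\hat\sigma+\sigma_n)(\hat p-p)$$
then gives $|\hat\sigma-\sigma_n|\le4Le/(\hat p+p)$. By (16),
$$|R_2|\le CLh^2,\qquad P(\hat\sigma-\sigma_n)^2\le CL^2h^2.$$
The function $(\hat\sigma-\sigma_n)/L$ is a difference of monotone functions bounded by one, so (E1) and (E3) apply to it. Thus $R_1$ and $R_2$ are both $O_p(Ln^{-2/3})=O_p(n^{-31/60})$.

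On $[0,k-1]$, the function $\sigma^*-\sigma_n$ vanishes outside a set of Lebesgue measure $O(\epsilon)$, by step II. This part of $R_3$ is therefore at most $C\epsilon h=o_p(n^{-1/2})$.

By (17), the part of $R_3$ over $(-1,0)$ is at most $C\int_0^\epsilon\{\hat G(s)+s\}\,ds$ in absolute value. On $[\epsilon,2\epsilon]$ we have $ds\le C\epsilon^{-1/2}d\psi$, again by (17). Since $\hat G$ is nondecreasing,
$$\int_0^\epsilon\hat G\,ds\le\int_\epsilon^{2\epsilon}\Big\{2s+2\big(\hat G(s)^{1/2}-s^{1/2}\big)^2\Big\}\,ds\le3\epsilon^2+C\epsilon^{-1/2}h^2=o_p(n^{-1/2}).$$
The interval $(k-1,k)$ is treated in the same way, with $1-\hat G$ in place of $\hat G$. Hence $R_3=o_p(n^{-1/2})$. □
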